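# Maxwell's postulates single out the closed shells of harmonically trapped fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *shadows* of $N$ spinless free fermions in $d\ge2$ dimensions are the unordered sets of their coordinates along the axes of an orthonormal frame. Take two frames that share no nontrivial coordinate subspace. We prove that a Slater determinant has independent shadows in both frames if and only if it is, up to a position-dependent phase, a closed-shell ground state of an isotropic harmonic trap. In particular, $N$ must be a magic number $\binom{n+d}{d}$. No Hamiltonian is assumed, and the orbitals need only be square integrable. For $N=1$ this is the Kac–Bernstein form of Maxwell's characterization of the Gaussian density. For real-analytic orbitals, independence of the intervals spanned by the shadows already suffices. We also prove that, in a $C^1$ confining potential, a ground state with real orbitals can have independent shadows in a given frame only if the potential is separable in that frame.

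---

Experiments now resolve the individual atoms of a small trapped Fermi gas [1], so the joint law of all the particles is an observable object. For $N$ spinless fermions in a one-dimensional harmonic trap (we set $\hbar$ and the mass to one), this law is

$$|\Psi_0|^2\propto\prod_{i<j}(x_i-x_j)^2\,e^{-\omega\sum_i x_i^2}. \tag{1}$$

It is the eigenvalue law of the Gaussian Unitary Ensemble (GUE). The GUE can be defined by two postulates: up to shift and scale, it is the only unitarily invariant ensemble with independent entries [2].

In $d>1$, Dean, Le Doussal, Majumdar and Schehr [3] used the determinantal structure of the ground state to obtain its bulk and edge correlations. They noted that no matrix model is apparent (see also [4]). We ask whether the characterization survives without the matrix: *do invariance and independence still determine the harmonically trapped gas?*

For one particle, these postulates are Maxwell's [5]: an isotropic random vector with independent coordinates is Gaussian. Kac and Bernstein [6] showed that independence in rotated frames can replace isotropy, and Courtade [7] treated arbitrary families of orthogonal splittings. For many fermions the idea seems to fail at once, because the large-$N$ density $(\mu-\omega^2r^2/2)^{d/2}$ is not a product over coordinates.

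However, identical particles carry no labels, so the natural object attached to an axis is the *unordered* set of coordinates. Single projections of this kind have been studied. In Ref. [8] the radial problem was decomposed into independent angular momentum sectors, and the rightmost fermion was also analysed. Mazoyer, Coeurjolly and Amblard [9] showed that, for a product kernel, a coordinate projection is a superposition of independent determinantal processes. We know of no earlier converse. The classical theorems do not supply one, since forgetting the labels discards the pairing between the coordinates.

In this Letter we answer the question for every $N\ge1$ and $d\ge2$. Let $\Psi_0=\det[\psi_a(\mathbf x_i)]/\sqrt{N!}$ with orthonormal orbitals, and let $E$ be the span of the orbitals. We use the following terms.

- The *shadow* on a unit vector $\mathbf e$ is the unordered set $\{\mathbf e\cdot\mathbf x_1,\dots,\mathbf e\cdot\mathbf x_N\}$, with positions drawn from $|\Psi_0|^2$.
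- The state *splits* in an orthonormal frame if its $d$ shadows on the axes are mutually independent.
- A pair of frames is *irreducible* if no subspace other than $\{0\}$ and $\mathbb R^d$ is spanned both by axes of the first and by axes of the second. In $d=2$, any relative angle that is not a multiple of $\pi/2$ will do.

Let $\mathcal P_n$ denote the polynomials of total degree at most $n$. Our main result is the following.

**Theorem A.** *Let the orbitals be arbitrary orthonormal complex functions in $L^2(\mathbb R^d)$, and fix an irreducible pair of frames. The state splits in both frames if and only if*

$$E=e^{i\theta(\mathbf x)}\,e^{-\omega|\mathbf x-\mathbf x_0|^2/2}\,\mathcal P_n \tag{2}$$

*for some $n\ge0$, $\omega>0$, $\mathbf x_0\in\mathbb R^d$ and real measurable $\theta$. It then splits in every frame, and*

$$N=\binom{n+d}{d}. \tag{3}$$

*If the orbitals are real-analytic on $\mathbb R^d$, Eq. (2) already follows from the mutual independence, in each of the two frames, of the $d$ intervals $[\min_i \mathbf e_k\cdot\mathbf x_i,\ \max_i \mathbf e_k\cdot\mathbf x_i]$.*

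The phase $\theta$ does not affect $|\Psi_0|^2$, so Eq. (2) is exactly the harmonic gas of Ref. [3] with its last shell full. In particular, isotropy together with splitting in one frame forces $N=1,3,6,10,\dots$ in the plane and $N=1,4,10,20,\dots$ in space. The last statement of the theorem involves only the outermost fermions.

Irreducibility cannot be dropped. If the frames share a subspace $L$, a Gaussian orbital with different widths on $L$ and $L^\perp$ splits in both. The determinantal structure is also needed, since $N$ independent standard Gaussian points split in every frame for every $N$.

Our second result concerns a single frame.

**Theorem B.** *Let $V\in C^1(\mathbb R^d)$ tend to $+\infty$ at infinity, and fix $N$ and a frame. There is an $N$-fermion Slater ground state of $\hat H=-\frac12\nabla^2+V$ with real orbitals that splits in this frame if and only if*

$$V(\mathbf x)=V_1(x_1)+\dots+V_d(x_d). \tag{4}$$

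Reality of the orbitals is no restriction when the ground state is nondegenerate.

We begin the proofs with the generating functional. Write $\psi=(\psi_1,\dots,\psi_N)^T$ and $A=\psi\psi^\dagger$. The Cauchy–Binet formula gives, for bounded $f$,

$$\Big\langle\prod_i f(\mathbf x_i)\Big\rangle=\det M[f],\qquad M[f]=\int f(\mathbf x)A(\mathbf x)\,d\mathbf x. \tag{5}$$

The state therefore splits if and only if

$$\det M[f_1\cdots f_d]=\prod_{k=1}^d\det M[f_k] \tag{6}$$

for all bounded functions $f_k=f_k(x_k)$. It is enough to check this for positive $f_k$.

*Harmonic and separable traps.* The "if" parts are elementary. They rest on a triangularity familiar from multivariate Vandermonde determinants [10].

Let $V$ have the form (4), and let $\phi_{k,0},\phi_{k,1},\dots$ be the real eigenfunctions in the potential $V_k$, in order of increasing energy. Fill $N$ lowest product states $\prod_k\phi_{k,\alpha_k}(x_k)$, with $\alpha\in S\subset\mathbb N^d$. The set $S$ is downward closed for the componentwise order.

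Apply Gram–Schmidt, without normalizing, to the $\phi_{k,j}$ with the positive weight $f_k$, and call the squared norms $\gamma_{k,j}[f_k]$. Because $S$ is downward closed, the new products are obtained from the old ones by a unitriangular change of basis of $E$. They are orthogonal for the weight $f_1\cdots f_d$, so

$$\det M[f_1\cdots f_d]=\prod_{k=1}^d\ \prod_{\alpha\in S}\gamma_{k,\alpha_k}[f_k]. \tag{7}$$

This proves Eq. (6). Up to its phase, the space (2) has this form in every frame, with $S=\{|\alpha|\le n\}$.

The product $\prod_{j<r}\gamma_{k,j}$ is the generating functional of $r$ fermions in one dimension. By Eq. (1), each shadow of the state (2) is thus a union of independent GUE spectra, with $\binom{j+d-2}{d-2}$ matrices of size $n+1-j$ for $0\le j\le n$.

*Regularity.* We turn to the converse in Theorem A. Denote the frames by $(\mathbf e_k)$ and $(\mathbf e'_j)$, and put $c_{jk}=\mathbf e'_j\cdot\mathbf e_k$. Irreducibility means that the bipartite graph joining $j$ to $k$ whenever $c_{jk}\neq0$ is connected.

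In Sec. I of the Supplementary Material we show that splitting in both frames makes $A$ real-analytic, after modification on a null set. From then on we use only the probability that all particles lie in a box. This proves the last statement of Theorem A at the same time.

On the nonempty open set $\Omega=\{A_{11}>0\}$, let $v$ be the first column of $A$ divided by $\sqrt{A_{11}}$. It is analytic, satisfies $vv^\dagger=A$, and differs from $\psi$ by a phase. We now let $E$ denote the span of its components. These are linearly independent on every ball: if $c^\dagger v=0$ there, then $c^\dagger Ac$ vanishes identically, while its integral is $|c|^2$.

*Magic numbers.* For $\mathbf z\in\Omega$, expand $v(\mathbf z+\xi)=\sum_\alpha v_\alpha(\mathbf z)\xi^\alpha$. In Sec. II we deduce from the factorization of small-box probabilities that there are a set $S_{\mathbf z}\subset\mathbb N^d$ and a basis $(u_\alpha)$ of $E$ with

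$$u_\alpha(\mathbf z+\xi)=\xi^\alpha+\sum_{\beta\ge\alpha,\ \beta\notin S_{\mathbf z}}b_{\alpha\beta}\,\xi^\beta,\qquad \alpha\in S_{\mathbf z}. \tag{8}$$

Here $\beta\geq\alpha$ is componentwise, so $u_\alpha$ is divisible by $\xi^\alpha$. There is a similar basis in the coordinates $\xi'_j=\sum_kc_{jk}\xi_k$.

Consider the span of the lowest-degree homogeneous parts at $\mathbf z$ of the elements of $E$. It does not depend on the frame. By Eq. (8) it is spanned by the $\xi^\alpha$ with $\alpha\in S_{\mathbf z}$, and also by monomials in $\xi'$. It is therefore stable under

$$\xi'_j\frac{\partial}{\partial\xi'_j}=\sum_{k,l}c_{jk}c_{jl}\,\xi_k\frac{\partial}{\partial \xi_l}.$$

Hence, if $c_{jk}c_{jl}\ne0$, moving one unit from $\alpha_l>0$ to $\alpha_k$ keeps $\alpha$ in $S_{\mathbf z}$. By connectedness, $S_{\mathbf z}$ is a union of complete shells $\{|\alpha|=j\}$.

To rule out missing shells, let $r_j(\mathbf z)$ be the rank of $\{v_\alpha(\mathbf z):|\alpha|\le j\}$. By Eq. (8), it is the number of $\alpha\in S_{\mathbf z}$ with $|\alpha|\le j$. Ranks are lower semicontinuous, so $r_0,\dots,r_N$ are constant on a ball $\mathcal B\subset\Omega$ around a point where their sum is maximal.

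If $r_{j+1}=r_j$, the span of the derivatives of $v$ up to order $j$ is closed under differentiation, and so is a fixed subspace over $\mathcal B$. It contains every $v(\mathbf z)$, so $r_j=N$. Thus $r_j$ increases strictly from $r_0=1$ until it reaches $N$. It follows that $S_{\mathbf z}=\{|\alpha|\le n\}$ throughout $\mathcal B$, which proves Eq. (3).

*Gaussian form.* The generalized Wronskian $W(\mathbf z)=\det[v_\alpha(\mathbf z)]_{|\alpha|\le n}$ has no zero on $\mathcal B$. In Secs. III and IV we show, using the divisibility in Eq. (8) for both frames, that

$$E=h\,\mathcal P_n\ \text{ on }\mathcal B,\qquad h=W^{1/N}. \tag{9}$$

Moreover, by Sec. II, the probability that all particles lie in the cube $\mathbf z+[0,\epsilon]^d$ is

$$\kappa\,\epsilon^{\nu}\,|W(\mathbf z)|^2\,(1+o(1))\qquad(\epsilon\to0), \tag{10}$$

where $\kappa>0$ and $\nu$ depend only on $n$ and $d$.

This probability is a product of functions of the separate $z_k$. Hence the mixed second differences of $\ln|W|$ vanish, and the Hessian of $\ln|h|$ is diagonal in the first frame. Changing frame multiplies $W$ by a constant, so the Hessian is also diagonal in the second.

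Non-orthogonal eigenvectors of a symmetric matrix have the same eigenvalue. By connectedness, the Hessian is therefore $-\omega(\mathbf z)$ times the identity. Choosing $k\ne l$ gives $\partial_l\omega=-\partial_k(\partial_k\partial_l\ln|h|)=0$, so $\omega$ is constant. Thus, on $\mathcal B$,

$$A(\mathbf x)=e^{-\omega|\mathbf x|^2+\mathbf b\cdot\mathbf x}\,\mathbf p(\mathbf x)\mathbf p(\mathbf x)^\dagger,$$

where $\mathbf b\in\mathbb R^d$ and the components of $\mathbf p$ form a basis of $\mathcal P_n$. By analyticity this holds on all of $\mathbb R^d$, and integrability forces $\omega>0$. Since $A=\psi\psi^\dagger$ determines $\psi$ up to a phase, Eq. (2) follows.

*General potential.* The converse in Theorem B is proved in Sec. V. We show there that the restrictions of $E$ to neighbouring parallel lines are one and the same space of functions. The Schrödinger equation then forces the restrictions of $V$ to these lines to differ by constants.

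A continuous potential that is both separable and spherically symmetric is quadratic. So among spherically symmetric $C^1$ confining traps, only the harmonic one has a ground state with real orbitals and independent shadows, even for a single value of $N$. The shadows thus distinguish traps that share the edge kernel of Ref. [3].

*Conclusion.* Among free-fermion states in $d\geq2$, independence of the shadows in an irreducible pair of frames determines the Gaussian weight, the polynomial orbitals and the shell closure. Allowing a general trace-class kernel $0\le K\le1$ [11], as in the grand canonical ensemble, adds no nonempty solution. Indeed, every shadow determines the particle number, so independence forces its variance $\operatorname{tr}(K-K^2)$ to vanish, and $K$ is then a projection. We have not treated fermions with spin, nor complex orbitals in an open shell in Theorem B.

---

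# Supplementary Material

## I. Analyticity of the matrix $A$

Let $\hat A(\mathbf q)=M[e^{i\mathbf q\cdot\mathbf x}]$. Its operator norm is at most one. We first show that splitting in a frame implies

$$\|\hat A(\mathbf q)\|\le C\prod_{k=1}^d\|\hat A(q_k\mathbf e_k)\|. \tag{11}$$

Let $f(x_1)$ be real and bounded, with $M[f]=0$. Let $g=g_2(x_2)\cdots g_d(x_d)$ have bounded positive factors. By Eq. (6), for all real $t$,

$$\det(M[g]+tM[fg])=\det M[1+tf]\,\det M[g]=\det M[g].$$

All eigenvalues of the Hermitian matrix $M[g]^{-1/2}M[fg]M[g]^{-1/2}$ therefore vanish, and so

$$M[f]=0\ \Longrightarrow\ M[fg]=0. \tag{12}$$

By linearity this extends to complex bounded $g_k$. It also extends to complex $f$, because $M[\bar f]=M[f]^\dagger$.

The matrices $\hat A(q\mathbf e_1)$, $q\in\mathbb R$, span a finite-dimensional space. Choose a basis $\hat A(t_j\mathbf e_1)$ of it and write

$$\hat A(q\mathbf e_1)=\sum_ja_j(q)\hat A(t_j\mathbf e_1),\qquad \sum_j|a_j(q)|\le C_1\|\hat A(q\mathbf e_1)\|.$$

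Applying Eq. (12) to $f=e^{iqx_1}-\sum_ja_j(q)e^{it_jx_1}$ gives

$$\hat A(q,q_2,\dots,q_d)=\sum_ja_j(q)\,\hat A(t_j,q_2,\dots,q_d).$$

Repeating this for the other coordinates proves Eq. (11). We take one constant $C\geq1$ for both frames.

Next, let $\eta(R)$ be the supremum of $C\|\hat A(q\mathbf e)\|$ over $|q|\ge R$ and over the $2d$ axes $\mathbf e$. It decreases to zero by the Riemann–Lebesgue lemma. By irreducibility, each axis has at least two nonzero coordinates $c_k$ in the other frame. Eq. (11) in that frame therefore gives

$$\eta(R)\le\max_{\mathbf e}\prod_{k:\,c_k\ne0}\eta(|c_k|R). \tag{13}$$

All the nonzero $|c_k|$ lie in some interval $[c_-,c_+]\subset(0,1)$, and $\sum_k|c_k|\ge1$.

Choose $R_0>0$ with $\eta(R_0)\le e^{-1}$, and set $\delta=c_-/R_0$. Then $\eta(R)\le e^{-\delta R}$ on $[R_0,R_0/c_-]$. If this bound holds on $[R_0,R_1]$ with $R_1\ge R_0/c_-$, Eq. (13) extends it to $[R_0,R_1/c_+]$. It thus holds for all $R\ge R_0$.

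By Eq. (11), $\hat A$ decays exponentially, so $A$ agrees almost everywhere with a real-analytic function. Automatic regularity of this kind is a known theme for scalar functional equations of finite rank [12].

## II. Derivation of Eqs. (8) and (10)

Fix $\mathbf z\in\Omega$. Call an $N$-element set $B\subset\mathbb N^d$ *admissible* if $(v_\alpha)_{\alpha\in B}$ is a basis of $\mathbb C^N$. Such sets exist, because the components of $v$ are analytic and linearly independent near $\mathbf z$. Put $\sigma(B)=\sum_{\alpha\in B}\alpha$. The Cauchy–Binet formula gives

$$\det[v(\mathbf z+\xi^{(i)})]_{i\le N}=\sum_{\sigma\in\mathbb N^d}D_\sigma,\qquad D_\sigma=\sum_{B:\,\sigma(B)=\sigma}\det[v_\alpha]_{\alpha\in B}\,\det[(\xi^{(i)})^\alpha]_{\alpha\in B,\,i\le N}.$$

Different sets $B$ contribute different monomials. Hence $D_\sigma\ne0$ exactly when $\sigma=\sigma(B)$ for some admissible $B$.

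For small $\epsilon_k>0$, the probability that all particles lie in $\prod_k[z_k,z_k+\epsilon_k]$ is

$$\frac{(\epsilon_1\cdots\epsilon_d)^N}{N!}\,G(\boldsymbol\epsilon),\qquad G(\boldsymbol\epsilon)=\Big\|\sum_\sigma\boldsymbol\epsilon^\sigma D_\sigma\Big\|^2_{L^2([0,1]^{dN})}. \tag{14}$$

The function $G$ is analytic near the origin and not identically zero. By independence it is a product of functions of the separate $\epsilon_k$. Each factor is analytic at zero, being proportional to $G$ with the other variables frozen. Thus

$$G=c\,\boldsymbol\epsilon^{\mathbf a}\,(1+O(|\boldsymbol\epsilon|))$$

for some $c>0$ and $\mathbf a\in\mathbb N^d$.

Take $\epsilon_k=t^{w_k}$ with positive, rationally independent $w_k$, and let $t\to0$. The sum in Eq. (14) is dominated by the unique $\sigma$ with $D_\sigma\neq0$ that minimizes $\mathbf w\cdot\sigma$. So $2\mathbf w\cdot\sigma=\mathbf w\cdot\mathbf a$, and rational independence gives $\sigma=\mathbf a/2$. The minimizer is thus the same for a dense set of positive $\mathbf w$. Consequently there is an admissible set $S_{\mathbf z}$ such that

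$$\sigma(B)\ge\sigma(S_{\mathbf z})\quad\text{componentwise, for every admissible }B. \tag{15}$$

For $\beta\notin S_{\mathbf z}$, write $v_\beta=\sum_{\alpha\in S_{\mathbf z}}b_{\alpha\beta}v_\alpha$. If $b_{\alpha\beta}\ne0$, replacing $\alpha$ by $\beta$ in $S_{\mathbf z}$ gives an admissible set, and Eq. (15) forces $\beta\ge\alpha$. The coordinates $u_\alpha$ of $v$ in the basis $(v_\alpha)_{\alpha\in S_{\mathbf z}}$ therefore satisfy Eq. (8).

Finally, when $N=\binom{n+d}{d}$, the set $\{|\alpha|\le n\}$ is the only $N$-element set that minimizes $\sum_{\alpha\in B}|\alpha|$. Setting all $\epsilon_k=\epsilon$ in Eq. (14) then gives Eq. (10).

## III. The first Taylor correction

Let $\mathcal H_j$ denote the homogeneous polynomials of degree $j$. For $\mathbf z\in\mathcal B$, an element of $E$ is determined by its Taylor polynomial of degree $n$ at $\mathbf z$, and this polynomial can be prescribed freely. For $p\in\mathcal H_n$, write the corresponding element as

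$$u_{p,\mathbf z}(\mathbf z+\xi)=p+T_1p+T_2p+\cdots,\qquad T_s:\mathcal H_n\to\mathcal H_{n+s}. \tag{16}$$

It depends analytically on $\mathbf z$ by Cramer's rule. We claim that there is a linear form $m_{\mathbf z}$ such that

$$T_1p=m_{\mathbf z}\,p\qquad\text{for all }p\in\mathcal H_n. \tag{17}$$

Call the $2d$ linear forms $\xi_k,\xi'_j$ *axial*. By irreducibility, no two are proportional. Eq. (8), used in both frames, gives the following property:

**(D)** If a power of an axial form divides $p$, it divides $T_1p$.

We show that (D) implies Eq. (17) for any linear map $\mathcal H_n\to\mathcal H_{n+1}$. For $n=0$ there is nothing to prove.

*The case $n=1$.* By (D), $T_1\xi_k=m_k\xi_k$ and $T_1\xi'_j=m'_j\xi'_j$, with linear forms $m_k=\sum_lm_{kl}\xi_l$ and $m'_j=\sum_lm'_{jl}\xi_l$. Linearity gives

$$\sum_kc_{jk}\,\xi_k\,(m_k-m'_j)=0.$$

The coefficient of $\xi_k^2$ shows that $m'_{jk}=m_{kk}$ whenever $c_{jk}\ne0$. For $l\ne k$, the coefficient of $\xi_k\xi_l$ gives

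$$c_{jk}(m_{kl}-m'_{jl})+c_{jl}(m_{lk}-m'_{jk})=0.$$

Suppose $c_{jk}\ne0$. If $c_{jl}=0$, then $m_{kl}=m'_{jl}$ directly. If $c_{jl}\neq0$, the last equation becomes

$$c_{jk}(m_{kl}-m_{ll})+c_{jl}(m_{lk}-m_{kk})=0.$$

Since $\sum_ic_{ik}c_{il}=0$, there is another row $i$ for which $c_{ik}c_{il}$ has the opposite sign. That row supplies a second, independent equation of the same form. So again $m_{kl}=m_{ll}=m'_{jl}$.

Thus $m_k=m'_j$ whenever $c_{jk}\ne0$. By connectedness, all these forms coincide.

*General $n$.* Let $r$ be a product of $n-1$ axial forms. Since distinct axial forms are coprime, (D) shows that $r$ divides $T_1(r\ell)$ for every $\ell\in\mathcal H_1$. It also shows that the map $\ell\mapsto T_1(r\ell)/r$ satisfies (D). By the case $n=1$, this map is multiplication by a linear form.

Hence, for a product $p$ of $n$ axial forms, $T_1p/p$ is a linear form that does not change when one factor of $p$ is replaced by another axial form. It is therefore independent of $p$. These products span $\mathcal H_n$, which proves Eq. (17).

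## IV. Derivation of Eq. (9)

This step is a local rigidity property of the Veronese embedding, of a type known in projective differential geometry [13]. We give a direct proof.

Differentiate $W$ column by column, using $\partial_kv_\alpha=(\alpha_k+1)v_{\alpha+\mathbf e_k}$. The terms with $|\alpha|<n$ have a repeated column and vanish. For $|\alpha|=n$, Eq. (17) gives $b_{\alpha,\alpha+\mathbf e_k}=m_{\mathbf z}(\mathbf e_k)$. Hence

$$\frac{\partial_kW}{W}=m_{\mathbf z}(\mathbf e_k)\sum_{|\alpha|=n}(\alpha_k+1)=N\,m_{\mathbf z}(\mathbf e_k).$$

Let $h$ be an analytic branch of $W^{1/N}$ on $\mathcal B$. Then $h(\mathbf z+\xi)/h(\mathbf z)=1+m_{\mathbf z}(\xi)+O(|\xi|^2)$. If we define the maps (16) for the space $E/h$ instead of $E$, we therefore have $T_1=0$ throughout $\mathcal B$.

We show by induction that all the $T_s$ for $E/h$ vanish. Suppose $T_1=\dots=T_{s-1}=0$ on $\mathcal B$, with $s\ge2$. Take a real linear form $\ell=\sum_k\lambda_k\xi_k\ne0$ and put $q_{\mathbf z}=T_s(\ell^n)$. Then

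$$u_{\ell^n,\mathbf z}(\mathbf x)=\ell(\mathbf x-\mathbf z)^n+q_{\mathbf z}(\mathbf x-\mathbf z)+O(|\mathbf x-\mathbf z|^{n+s+1}).$$

Differentiate with respect to $\mathbf z$, at fixed $\mathbf x$, along a vector $\mathbf w$ with $\ell(\mathbf w)=0$. The result belongs to $E/h$ and equals

$$-(\partial_{\mathbf w}q_{\mathbf z})(\xi)+O(|\xi|^{n+s}),\qquad \xi=\mathbf x-\mathbf z,$$

where $\partial_{\mathbf w}$ acts on $\xi$. Since $n+s-1>n$, its Taylor polynomial of degree $n$ is zero. It therefore vanishes identically, and so $\partial_{\mathbf w}q_{\mathbf z}=0$. This holds for every such $\mathbf w$, which gives

$$T_s(\ell^n)=\chi(\lambda)\,\ell^{n+s}$$

for some scalar $\chi(\lambda)$.

The coefficient of $\xi_k^{n+s}$ on the left is a polynomial $P_k(\lambda)$ of degree at most $n$, and $P_k=\chi\lambda_k^{n+s}$. Thus $P_1\lambda_2^{n+s}=P_2\lambda_1^{n+s}$. So $\lambda_1^{n+s}$ divides $P_1$, which forces $P_1=0$. Hence $T_s(\ell^n)=0$ when $\lambda_1\ne0$. These powers span $\mathcal H_n$, so $T_s=0$.

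It follows that $E/h$ contains $p(\mathbf x-\mathbf z)$ for all $p\in\mathcal H_n$ and $\mathbf z\in\mathcal B$. Differentiating in $\mathbf z$ shows that it contains $\mathcal P_n$. The dimensions agree, which proves Eq. (9) and completes the proof of Theorem A.

## V. Separability of a general potential

Assume that a ground state with real orbitals splits. We use two standard facts. Since $V\in C^1$, the orbitals are $C^2$. The space $E$ is invariant under $\hat H$ and contains the strictly positive lowest eigenfunction.

Write $\mathbf x=(x,\mathbf y)$ with $\mathbf y\in\mathbb R^{d-1}$. Take a compact interval $I$ so large that $M[1_{I^d}]$ is positive definite. Let

$$U_{\mathbf y}=\{u(\cdot,\mathbf y)|_I:u\in E\},$$

and let $k_{\mathbf y}(a,b)$ be the real kernel of the orthogonal projection onto $U_{\mathbf y}$ in $L^2(I)$.

*The kernel on a line takes finitely many values.* Fix $a,b\in I$. Let $\lambda$ be Lebesgue measure on $I$. For $s,t\ge0$ and $\tau>0$, define

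$$\lambda_{s,t}=\lambda+s\delta_a+t\delta_b,\qquad \rho=\bigotimes_{k=2}^d(\delta_{y_k}+\tau\lambda).$$

Since $A$ is continuous, $M$ extends to these measures. Approximating the point masses by bounded densities in Eq. (6), we find that the polynomial

$$P(s,t)=\frac{\det M[\lambda_{s,t}\otimes\rho]}{\det M[\lambda\otimes\rho]} \tag{18}$$

depends on neither $\mathbf y$ nor $\tau$.

Expand $M[\lambda_{s,t}\otimes\rho]=\sum_{j=0}^{d-1}\tau^jB_j(s,t)$. Each $B_j$ is positive semidefinite, and $B_{d-1}$ is positive definite. The null space of $B_j$ does not depend on $(s,t)$, since the orbitals are continuous and $\lambda_{s,t}$ always has support $I$.

Put $\mathcal N_{-1}=\mathbb R^N$ and $\mathcal N_j=\bigcap_{i\le j}\ker B_i$. Choose complements $Z_j$ with $\mathcal N_{j-1}=Z_j\oplus\mathcal N_j$, and rescale the basis vectors of $Z_j$ by $\tau^{-j/2}$. As $\tau\to0$, the matrix of the quadratic form converges to a block diagonal matrix with blocks $B_j|_{Z_j}$. Therefore

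$$P(s,t)=\prod_{j=0}^{d-1}\frac{\det B_j(s,t)|_{Z_j}}{\det B_j(0,0)|_{Z_j}}.$$

Each factor is a polynomial. The factor with $j=0$ is a ratio of Gram determinants on $U_{\mathbf y}$, and equals

$$[1+s\,k_{\mathbf y}(a,a)][1+t\,k_{\mathbf y}(b,b)]-st\,k_{\mathbf y}(a,b)^2.$$

The fixed nonzero polynomial $P$ has only finitely many divisors with constant term one. So, for each $a$ and $b$, the function $\mathbf y\mapsto k_{\mathbf y}(a,b)$ takes finitely many values.

*Use of the Schrödinger equation.* The dimension of $U_{\mathbf y}$ is bounded and lower semicontinuous, hence locally constant on a dense open set. On a ball $J$ where it is constant, $k_{\mathbf y}(a,b)$ is continuous in $\mathbf y$, and therefore constant. Thus $U_{\mathbf y}$ is a fixed space $U$ for $\mathbf y\in J$.

For $u\in E$ and $\mathbf y\in J$, both $(\hat Hu)(\cdot,\mathbf y)$ and $\nabla_{\mathbf y}^2u(\cdot,\mathbf y)$ then lie in $U$. Hence $-\frac12\partial_x^2+V(x,\mathbf y)$ preserves $U$. By subtraction, so does multiplication by

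$$w(x)=V(x,\mathbf y)-V(x,\mathbf y'),\qquad \mathbf y,\mathbf y'\in J.$$

By the Cayley–Hamilton theorem, some nonzero polynomial in $w$ annihilates $U$. Since $U$ contains a strictly positive function, $w$ takes finitely many values on $I$. Being continuous, it is constant.

Thus $\nabla_{\mathbf y}V(x,\mathbf y)$ is independent of $x\in I$ for a dense set of $\mathbf y$, and by continuity for all $\mathbf y$. As $I$ is arbitrarily large, $V=V_1(x)+\tilde V(\mathbf y)$. The same argument applies to each coordinate, which gives Eq. (4) and completes the proof of Theorem B.
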